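\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ce}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert#1\rVert_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[MFGs with a common state via Girsanov densities]{Mean field games with a common state via Girsanov densities}
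\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Tangpi and Wang on mean field games in which the interaction is the conditional law of the state given the present value of a common state. The theorem provides a strong Markovian equilibrium when the drifts are bounded, the noise is additive and nondegenerate, the costs grow polynomially, and the Hamiltonian has a unique minimizer in a compact action set. The coefficients are continuous in the measure and the action, and merely measurable in the state. We apply Schauder's theorem to Girsanov densities. Compactness comes from one Gaussian approximation, and no Malliavin calculus, mimicking theorem or measurable selection theorem is needed.
\end{abstract}

\maketitle

\section{Introduction}

An equilibrium of a mean field game (MFG) \cite{HMC,LL} is a fixed point of a map on flows of measures. Common noise makes these flows random, and compact sets of random flows are hard to find. Carmona, Delarue and Lacker \cite{CDL} discretize the common noise and obtain weak equilibria, which need not be adapted to it. Adapted, or strong, equilibria are known under monotonicity and smoothness conditions \cite{Ahuja,CDLL}. Tangpi and Wang \cite{TW} dispense with both when the population law is conditioned on the present value of a common state, the drifts are bounded and the noise is additive and nondegenerate. Their compactness argument combines a criterion on Wiener space \cite{DMN} with Malliavin estimates for SDEs with measurable drift \cite{MMNPZ}. They then use measurable selection and the mimicking theorem \cite{BrSh} to produce a feedback control and to return to the original probability space.

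This note proves their theorem without those four tools. We take as unknown the Girsanov density $D$ of the population. These densities form a convex, weakly compact subset of $L^2$. Switching off the drift on $[t-\eps,t]$ changes the time-$t$ joint law of the private and common states by $O(\sqrt\eps)$ in total variation. The modified law has a Lebesgue density whose value at each point is a bounded linear functional of $D$. Hence weak convergence of $D$ forces convergence of the joint laws in total variation, and this mode of convergence survives conditioning. That is the whole compactness argument. The rest comes from one backward SDE: its Picard iteration shows that the best response is continuous and Markovian, and the same equation, read along a competing trajectory, proves optimality. Besides textbook probability and Schauder's theorem, we use only the well-posedness of SDEs with bounded measurable drift \cite{Ver}, which is needed even to define the common state.

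Several ingredients are borrowed. Like \cite{TW}, we use the weak formulation of Carmona and Lacker \cite{CL} and the BSDE description of optimal controls \cite{HL,EPQ}; see \cite{HS} for a recent fixed point argument in that formulation. Convexity and weak compactness of sets of Girsanov densities go back to Bene\v{s} \cite{Benes} and to Duncan and Varaiya \cite{DV}. The contraction argument for BSDEs, and its use to obtain Markovian solutions, are classical \cite{PP,EPQ}. Approximating a marginal by a last Gaussian step is the device by which Fournier and Printems \cite{FP} prove absolute continuity without Malliavin calculus. Regularity of marginal densities has served to solve conditional McKean--Vlasov equations \cite{Arnese} and density-dependent games \cite{Djete}, and Lemma \ref{lem:tv} takes the place of such regularity estimates here. Our contribution is to combine these ideas into a direct proof of the theorem of \cite{TW}.

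\section{Setting and Main Result}

Fix $T>0$ and a probability space $(\Omega,\F,\P)$. It carries a Brownian motion $B=(W,W^0)$ in $\R^d=\R^{d_I}\times\R^{d_C}$ and an $\R^d$-valued random variable $(\xi,\xi^c)$ independent of $B$. Let $\bF=(\F_t)$ and $\bF^0$ be the completed filtrations generated by $(\xi,\xi^c,B)$ and by $(\xi^c,W^0)$. Write $M_q(\mu)\ce\int|x|^q\mu(dx)$. For a fixed $p\ge2$, let $\cP_p$ be the space of probability measures on $\R^{d_I}$ with $M_p(\mu)<\infty$, with the Wasserstein distance $\cW_p$. Let $\cM$ be the set of $\bF^0$-progressive $\cP_p$-valued processes $m$ such that $\E[(\int_0^T\cW_p^2(m_t,\delta_0)dt)^{p/2}]<\infty$.

The data are a nonempty action set $A\subset\R^{d_A}$, Borel functions
\begin{gather*}
(b,f):[0,T]\times\R^{d_I}\times\cP_p\times A\to\R^{d_I}\times\R,\\
g:\R^{d_I}\times\cP_p\to\R,\qquad b^c:[0,T]\times\R^{d_C}\to\R^{d_C},
\end{gather*}
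and matrices $\sigma\in\R^{d_I\times d_I}$, $\sigma^0\in\R^{d_I\times d_C}$, $\sigma^c\in\R^{d_C\times d_C}$. The \emph{common state} is the solution of
\begin{equation}\label{eq:common}
dX^c_t=b^c(t,X^c_t)dt+\sigma^cdW^0_t,\qquad X^c_0=\xi^c.
\end{equation}
Given $m\in\cM$, a \emph{control} is an $\bF$-progressive $A$-valued process $\alpha$ together with a continuous $\bF$-adapted solution $X^\alpha$ of
\begin{equation}\label{eq:state}
dX^\alpha_t=b(t,X^\alpha_t,m_t,\alpha_t)dt+\sigma dW_t+\sigma^0dW^0_t,\qquad X^\alpha_0=\xi.
\end{equation}
Its cost is
\[
J^m(\alpha)\ce\E\Big[\int_0^Tf(t,X^\alpha_t,m_t,\alpha_t)dt+g(X^\alpha_T,m_T)\Big].
\]

\begin{definition}\label{def:mfe}
A flow $\hat m\in\cM$ and a control $\hat\alpha$ form a mean field equilibrium (MFE) if $J^{\hat m}(\hat\alpha)\le J^{\hat m}(\alpha)$ for all controls $\alpha$ and, for each $t\in[0,T]$,
\[
\hat m_t=\cL^{\P}(X^{\hat\alpha}_t\mid X^c_t)\quad\text{almost surely.}
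\]
\end{definition}

\begin{remark}\label{rem:conventions}
We have made explicit two conventions used in the proof in \cite{TW}. First, $X^c$ is treated there as $\bF^0$-adapted, so we include $\xi^c$ in $\F^0_0$. This changes nothing when $\xi^c$ is deterministic. Second, admissibility in \cite{TW} asks for a unique strong solution of the state equation, and for the equilibrium control this is checked on the closed-loop system. We prove the same uniqueness; Remark \ref{rem:frozen} explains why it must be read in this sense. We ask no uniqueness of competing controls, which only strengthens the optimality statement.
\end{remark}

For $z\in\R^{d_I}$, the Hamiltonian and its minimum are
\[
H(t,x,\mu,a,z)\ce f(t,x,\mu,a)+z\cdot\sigma^{-1}b(t,x,\mu,a),\qquad h(t,x,\mu,z)\ce\inf_{a\in A}H(t,x,\mu,a,z).
\]

\begin{assumption}\label{ass}
We have $\E|\xi|^{2p}<\infty$, and:
\begin{enumerate}[label=(\roman*)]
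\item $b$ and $b^c$ are bounded, and $\sigma$ and $\sigma^c$ are invertible;
\item for fixed $(t,x)$, the functions $b,f,g$ are continuous in $(\mu,a)$, and there is a constant $C$ such that, everywhere,
\[
|f(t,x,\mu,a)|+|g(x,\mu)|\le C\big(1+|x|^p+M_p(\mu)+|a|^p\big);
\]
\item $A$ is compact, and for every $(t,x,\mu,z)$ the function $H(t,x,\mu,\cdot,z)$ has exactly one minimizer $\hat a(t,x,\mu,z)$ in $A$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Then there are an MFE $(\hat m,\hat\alpha)$ and Borel maps $\hat\varphi:[0,T]\times\R^{d_C}\to\cP_p$ and $\hat\alpha_M:[0,T]\times\R^{d_I}\times\R^{d_C}\to A$ with
\[
\hat m_t=\hat\varphi(t,X^c_t),\qquad\hat\alpha_t=\hat\alpha_M(t,X^{\hat\alpha}_t,X^c_t).
\]
The state $X^{\hat\alpha}$ is square integrable, and $(X^{\hat\alpha},X^c)$ is the unique strong solution of the system formed by \eqref{eq:common} and
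\begin{equation}\label{eq:closed}
dX^{\hat\alpha}_t=b\big(t,X^{\hat\alpha}_t,\hat\varphi(t,X^c_t),\hat\alpha_M(t,X^{\hat\alpha}_t,X^c_t)\big)dt+\sigma dW_t+\sigma^0dW^0_t,\quad X^{\hat\alpha}_0=\xi.
\end{equation}
\end{theorem}

This contains the main theorem of \cite{TW}. That theorem also assumes that $\xi^c\in L^{2p}$, that $A$ is convex, and that the sets $\{(b(t,x,\mu,a),r):a\in A,\ r\ge f(t,x,\mu,a)\}$ are convex. These three hypotheses play no role below.

\section{Construction of an MFE: Proof of Theorem \ref{thm:main}}

We first describe the set on which the fixed point is sought, and then show that the conditional laws are weakly continuous on it. The last subsection finds the fixed point and checks that it gives an equilibrium under $\P$.

\subsection{Girsanov Densities}
Let $\bH^2$ denote the Hilbert space of $\bF$-progressive processes, of the appropriate dimension, that are square integrable for $dt\otimes\P$. Fix $K>0$ with $|\sigma^{-1}b|\le K$, and put
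\[
X_t\ce\xi+\sigma W_t+\sigma^0W^0_t,\qquad S\ce(X,X^c),\qquad\Sigma\ce\begin{pmatrix}\sigma&\sigma^0\\0&\sigma^c\end{pmatrix}.
\]
The matrix $\Sigma$ is invertible. We shall use the following classical results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:sde} For bounded Borel $\beta:[0,T]\times\R^d\to\R^d$, the equation $dR_t=\beta(t,R_t)dt+\Sigma dB_t$, $R_0=(\xi,\xi^c)$, has a pathwise unique strong solution \cite{Ver}. It is unique in law and Markov with respect to $\bF$ \cite[Chapter 6]{SV}. This applies to $S$ and, in dimension $d_C$, to \eqref{eq:common}.
\item\label{F:gir} (Girsanov.) Let $B'$ be an $\bF$-Brownian motion under a probability $\P'\sim\P$. Let $\gamma$ be progressive, bounded by $L$, and zero outside $[s,t]$. Put $N\ce\exp(\int_0^T\gamma_r\cdot dB'_r-\frac12\int_0^T|\gamma_r|^2dr)$. Then $N\cdot\P'$ is a probability equal to $\P'$ on $\F_s$, under which $B'-\int_0^\cdot\gamma_rdr$ is an $\bF$-Brownian motion. Also $\E^{\P'}[N^q]\le e^{q(q-1)L^2(t-s)/2}$ for $q\ge1$.
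\item\label{F:sch} (Schauder.) A continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its range is relatively compact.
\end{enumerate}

For a bounded progressive $\R^{d_I}$-valued process $\theta$, set
\[
\cE(\theta)\ce\exp\Big(\int_0^T\theta_t\cdot dW_t-\frac12\int_0^T|\theta_t|^2dt\Big),\qquad B^\theta\ce\Big(W-\int_0^\cdot\theta_tdt,\,W^0\Big).
\]
Since $X^c$ is a function of $(\xi^c,W^0)$, it follows from \ref{F:gir} that
\begin{equation}\label{eq:law}
\cL^{\cE(\theta)\cdot\P}\Big(X-\int_0^\cdot\sigma\theta_tdt,\,X^c,\,B^\theta\Big)=\cL^{\P}(X,X^c,B).
\end{equation}
Define $\cD\ce\{\cE(\theta):|\theta|\le K\}$, and write $\P^D\ce D\cdot\P$ for $D\in\cD$.

\begin{lemma}\label{lem:D}
The set $\cD$ is bounded in $L^4(\P)$, convex, and closed in $L^2(\P)$. In particular, it is weakly sequentially compact in $L^2(\P)$.
\end{lemma}
\begin{proof}
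The bound is in \ref{F:gir}. Let $D\in L^2(\F_T)$ and $D_t\ce\E[D\mid\F_t]$. Then $D\in\cD$ if and only if
\[
D=1+\int_0^T\zeta_t\cdot dW_t\quad\text{for some $\zeta\in\bH^2$ with $|\zeta_t|\le KD_t$, $dt\otimes\P$-a.e.}
\]
Indeed, given $\theta$, take $\zeta_t=D_t\theta_t$. Given $\zeta$, take $\theta_t=\zeta_t/D_t$ with $0/0=0$, and solve $dD_t=D_t\theta_t\cdot dW_t$. The displayed condition is preserved by convex combinations and, by It\^o's isometry, by limits in $L^2$.
\end{proof}

\subsection{Continuity of the Conditional Laws}
For $D\in\cD$, let $\rho^D_t$ be the law of $S_t$ under $\P^D$. We write $\tv{\nu}$ for the total mass of $|\nu|$, and $\rightharpoonup$ for weak convergence in $L^2(\P)$.

\begin{lemma}\label{lem:tv}
If $D^n\rightharpoonup D$ in $\cD$, then $\tv{\rho^{D^n}_t-\rho^D_t}\to0$ for every $t\in[0,T]$.
\end{lemma}
\begin{proof}
All the laws agree at $t=0$, so let $0<\eps<t$. For any $D=\cE(\theta)\in\cD$,
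\[
dS_r=\Sigma(dB^\theta_r+\gamma_rdr),\qquad\gamma_r\ce\Sigma^{-1}\big(\sigma\theta_r,\,b^c(r,X^c_r)\big),
\]
and $|\gamma|\le L$ for a constant $L$ independent of $D$. Apply \ref{F:gir} to $\P^D$, $B^\theta$ and $-\gamma\mathbf 1_{[t-\eps,t]}$. The resulting measure $N\cdot\P^D$ equals $\P^D$ on $\F_{t-\eps}$. Under it, $S_t-S_{t-\eps}$ is independent of $\F_{t-\eps}$ and has the centered Gaussian density $G_\eps$ of covariance $\eps\Sigma\Sigma^\top$. So under $N\cdot\P^D$ the law $\rho^{D,\eps}_t$ of $S_t$ has the density
\[
y\longmapsto\E\big[D\,G_\eps(y-S_{t-\eps})\big],
\]
and
\begin{equation}\label{eq:onestep}
\tv{\rho^D_t-\rho^{D,\eps}_t}\le\E^{\P^D}|N-1|\le(e^{L^2\eps}-1)^{1/2}.
\end{equation}
As $G_\eps$ is bounded, $D^n\rightharpoonup D$ makes these probability densities converge at every $y$. By Scheff\'e's lemma they converge in $L^1(\R^d)$. Therefore
\[
\limsup_n\tv{\rho^{D^n}_t-\rho^D_t}\le2(e^{L^2\eps}-1)^{1/2},
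\]
and we let $\eps\to0$.
\end{proof}

By \eqref{eq:law}, the second marginal of $\rho^D_t$ is $\cL^\P(X^c_t)$ for every $D$, and the first has a finite moment of order $2p$. A Borel probability kernel on a product of Euclidean spaces can be disintegrated measurably in its parameter \cite[Proposition 7.27]{BeSh}. We may thus fix a Borel map $\varphi^D:[0,T]\times\R^{d_C}\to\cP_p$ such that, for every $t$,
\[
m^D_t\ce\varphi^D(t,X^c_t)=\cL^{\P^D}(X_t\mid X^c_t)\quad\text{a.s.}
\]
(Values outside $\cP_p$ are replaced by $\delta_0$.) Since $|\int_0^t\sigma\theta_sds|\le|\sigma|KT$, identity \eqref{eq:law} also gives a bound that does not depend on $D$:
\begin{equation}\label{eq:moment}
M_p(m^D_t)^2\le M_{2p}(m^D_t)\le\Gamma_t\ce\E\big[(|X_t|+|\sigma|KT)^{2p}\mid X^c_t\big]\quad\text{a.s.}
\end{equation}
Here $\sup_t\E\Gamma_t<\infty$. In particular $m^D\in\cM$.

\begin{lemma}\label{lem:cond}
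If $D^n\rightharpoonup D$ in $\cD$, then $\E[\cW_p^p(m^{D^n}_t,m^D_t)]\to0$ for every $t\in[0,T]$.
\end{lemma}
\begin{proof}
Let $t>0$, the case $t=0$ being trivial. The joint laws have Lebesgue densities by \eqref{eq:onestep}. Dividing these by their common second marginal shows that
\[
\E\tv{m^{D^n}_t-m^D_t}=\tv{\rho^{D^n}_t-\rho^D_t}.
\]
A coupling of $\mu$ and $\nu$ that leaves the mass $\mu\wedge\nu$ in place gives
\[
\cW_p^p(\mu,\nu)\le2^{p-1}\int|x|^p\,d|\mu-\nu|\le2^{p-1}\big(M_{2p}(\mu)+M_{2p}(\nu)\big)^{1/2}\tv{\mu-\nu}^{1/2}.
\]
By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the expectation in the statement is at most $2^p(\E\Gamma_t)^{1/2}\tv{\rho^{D^n}_t-\rho^D_t}^{1/2}$. Now apply Lemma \ref{lem:tv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The functions $h$ and $\hat a$ are Borel. Indeed, for closed $F\subset A$, the minimum $\min_FH$ is a countable infimum, and $\{\hat a\in F\}=\{\min_FH=h\}$. They are also continuous in $(\mu,z)$: if $(\mu_n,z_n)\to(\mu,z)$, every limit point of $\hat a(t,x,\mu_n,z_n)$ minimizes $H(t,x,\mu,\cdot,z)$, and so equals $\hat a(t,x,\mu,z)$. Finally, $h$ is $K$-Lipschitz in $z$, and \eqref{eq:moment} yields a constant $C'$ such that, for all $D\in\cD$ and all $t$,
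\begin{equation}\label{eq:dom}
|g(X_t,m^D_t)|+|h(t,X_t,m^D_t,z)|\le C'\big(1+|X_t|^p+\Gamma_t^{1/2}+|z|\big)\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 1: The backward equation.}
For $D\in\cD$ and an $\R^{d_I}\times\R^{d_C}$-valued process $V=(Z,Z^0)\in\bH^2$, put
\[
\Xi^D(V)\ce g(X_T,m^D_T)+\int_0^Th(t,X_t,m^D_t,Z_t)dt.
\]
This variable is in $L^2$ by \eqref{eq:dom}. Martingale representation gives a unique $\Psi^D(V)\in\bH^2$ with
\begin{equation}\label{eq:rep}
\Xi^D(V)=\E[\Xi^D(V)\mid\F_0]+\int_0^T\Psi^D(V)_t\cdot dB_t.
\end{equation}

\begin{lemma}\label{lem:bsde}
The map $\Psi^D$ has a unique fixed point $V^D=(Z^D,Z^{0,D})$. It has the form $V^D_t=v^D(t,S_t)$ with $v^D$ Borel. If $D^n\rightharpoonup D$ in $\cD$, then $V^{D^n}\to V^D$ in $\bH^2$.
\end{lemma}
\begin{proof}
\emph{Existence.} Give $\bH^2$ the equivalent norm $\|V\|_\kappa^2\ce\E\int_0^Te^{\kappa t}|V_t|^2dt$, where $\kappa\ce4K^2$. For $V,V'\in\bH^2$, let $U\ce\Psi^D(V)-\Psi^D(V')$ and
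\[
\eta_t\ce h(t,X_t,m^D_t,Z_t)-h(t,X_t,m^D_t,Z'_t),\qquad Y_t\ce\E\Big[\int_t^T\eta_sds\Bigm|\F_t\Big].
\]
Then $dY_t=-\eta_tdt+U_t\cdot dB_t$ and $Y_T=0$. It\^o's formula for $e^{\kappa t}Y_t^2$ gives
\[
\|U\|_\kappa^2\le\E\int_0^Te^{\kappa t}(2Y_t\eta_t-\kappa Y_t^2)dt\le\kappa^{-1}\|\eta\|_\kappa^2\le\tfrac14\|V-V'\|_\kappa^2.
\]
So $\Psi^D$ is a contraction with constant $1/2$.

\emph{Continuity.} The contraction property and It\^o's isometry give
\[
\|V^{D^n}-V^D\|_\kappa\le2\|\Psi^{D^n}(V^D)-\Psi^D(V^D)\|_\kappa\le2e^{\kappa T/2}\|\Xi^{D^n}(V^D)-\Xi^D(V^D)\|_{L^2}.
\]
In the last term only the measure arguments of $g$ and $h$ depend on $n$. For each $t$ they converge in probability, by Lemma \ref{lem:cond}. By \eqref{eq:dom} and dominated convergence, first in $\omega$ and then in $t$, this term tends to zero.

\emph{Markov form.} The elements of $\bH^2$ of the form $v(t,S_t)$, with $v$ Borel, make up a closed subspace $\bH^2_S$. It suffices to show that $V\in\bH^2_S$ implies $U\ce\Psi^D(V)\in\bH^2_S$. By \eqref{eq:rep}, for $t+\eps\le T$,
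\[
\E\Big[\int_t^{t+\eps}U_sds\Bigm|\F_t\Big]=\E\big[\Xi^D(V)\,(B_{t+\eps}-B_t)\bigm|\F_t\big].
\]
The integral over $[0,t]$ in $\Xi^D(V)$ is $\F_t$-measurable and contributes nothing. The rest of $\Xi^D(V)$ is a function of $(S_s)_{s\ge t}$, and so is
\[
B_{t+\eps}-B_t=\Sigma^{-1}\Big(S_{t+\eps}-S_t-\int_t^{t+\eps}\big(0,b^c(s,X^c_s)\big)ds\Big).
\]
By the Markov property, the conditional expectation is a function of $S_t$. Divide by $\eps$ and let $\eps\to0$. Lebesgue's differentiation theorem for $s\mapsto U_s\in L^2(\P)$ shows that $U_t=\E[U_t\mid S_t]$ for a.e.\ $t$. The orthogonal projection of $U$ on $\bH^2_S$ also equals $\E[U_t\mid S_t]$ for a.e.\ $t$, as one sees by testing against $\mathbf 1_I(t)\mathbf 1_O(S_t)$ for intervals $I$ and rational boxes $O$. Hence $U\in\bH^2_S$.
\end{proof}

\noindent\emph{Step 2: The fixed point.}
Define $\Phi:\cD\to\cD$ by
\[
\Phi(D)\ce\cE(\theta^D),\qquad\theta^D_t\ce\sigma^{-1}b\big(t,X_t,m^D_t,\hat a(t,X_t,m^D_t,Z^D_t)\big).
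\]
Suppose $D^n\rightharpoonup D$. By Lemmas \ref{lem:cond} and \ref{lem:bsde}, $(m^{D^n},Z^{D^n})\to(m^D,Z^D)$ in $dt\otimes\P$-measure. The argument $X_t$ does not depend on $n$, so $\theta^{D^n}\to\theta^D$ in measure, and in $\bH^2$ by boundedness. Thus $\Phi(D^n)\to\Phi(D)$ in probability, and in $L^2$ by the $L^4$ bound.

So $\Phi$ sends weakly convergent sequences to norm convergent ones. In particular it is norm continuous, and its range is compact by Lemma \ref{lem:D}. By \ref{F:sch} it has a fixed point, which we denote by $D$ from now on. Write $v^D=v=(z,z^0)$ and set
\[
\hat\varphi\ce\varphi^D,\qquad\hat m\ce m^D,\qquad\hat\alpha_M(t,x,y)\ce\hat a\big(t,x,\hat\varphi(t,y),z(t,x,y)\big).
\]

\medskip\noindent\emph{Step 3: Verification under $\P$.}
By \ref{F:sde}, the system \eqref{eq:common}, \eqref{eq:closed} has a unique strong solution $(X^{\hat\alpha},X^c)$. Put $\hat\alpha_t\ce\hat\alpha_M(t,X^{\hat\alpha}_t,X^c_t)$. Because $D=\cE(\theta^D)$, the process $S$ solves the same system under $\P^D$, driven by $B^{\theta^D}$ and with the same initial law. Uniqueness in law gives $\cL^\P(X^{\hat\alpha}_t,X^c_t)=\rho^D_t$. Hence, for every $t$,
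\[
\cL^\P(X^{\hat\alpha}_t\mid X^c_t)=\varphi^D(t,X^c_t)=\hat m_t\quad\text{a.s.}
\]

It remains to prove optimality. For $V=V^D$, equation \eqref{eq:rep} reads
\begin{equation}\label{eq:identity}
g(X_T,\hat m_T)+\int_0^Th\big(t,X_t,\hat m_t,z(t,S_t)\big)dt=u(S_0)+\int_0^Tv(t,S_t)\cdot dB_t,
\end{equation}
where $u$ is Borel and $u(S_0)\in L^2$. Since $\hat m_t=\hat\varphi(t,X^c_t)$, the validity of \eqref{eq:identity} depends only on the law of $(S,B)$.

Let $\alpha$ be any control for $\hat m$, and put
\[
\theta_t\ce\sigma^{-1}b(t,X^\alpha_t,\hat m_t,\alpha_t),\qquad S^\alpha\ce(X^\alpha,X^c),\qquad\Q\ce\cE(-\theta)\cdot\P.
\]
Then $X^\alpha=X+\int_0^\cdot\sigma\theta_tdt$. So $X^\alpha$ has bounded moments of order $2p$, and $J^{\hat m}(\alpha)$ is finite. By \eqref{eq:law}, the $\Q$-law of $(S^\alpha,B^{-\theta})$ is the $\P$-law of $(S,B)$. Thus \eqref{eq:identity} holds for $(S^\alpha,B^{-\theta})$, almost surely under $\Q$ and therefore under $\P$. Write $Z^\alpha_t\ce z(t,S^\alpha_t)$ and $I\ce\int_0^\cdot v(t,S^\alpha_t)\cdot dB_t$. Substituting $dB^{-\theta}_t=dB_t+(\theta_t,0)dt$ and adding the running cost, we obtain
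\begin{multline}\label{eq:verif}
g(X^\alpha_T,\hat m_T)+\int_0^Tf(t,X^\alpha_t,\hat m_t,\alpha_t)dt\\
=u(S_0)+I_T+\int_0^T\big[H(t,X^\alpha_t,\hat m_t,\alpha_t,Z^\alpha_t)-h(t,X^\alpha_t,\hat m_t,Z^\alpha_t)\big]dt.
\end{multline}
The density $d\P/d\Q$ is the exponential in \ref{F:gir} for $\Q$, $B^{-\theta}$ and $\gamma=(\theta,0)$. Consequently
\[
\E\big[\langle I\rangle_T^{1/2}\big]\le\Big\|\frac{d\P}{d\Q}\Big\|_{L^2(\Q)}\big(\E^\Q\langle I\rangle_T\big)^{1/2}\le e^{K^2T/2}\|V^D\|_{\bH^2}<\infty,
\]
and $\E I_T=0$ by the Burkholder--Davis--Gundy inequality. The last integrand in \eqref{eq:verif} is nonnegative, and it vanishes for $\alpha=\hat\alpha$. Taking expectations gives
\[
J^{\hat m}(\alpha)\ge\E[u(S_0)]=J^{\hat m}(\hat\alpha),
\]
which completes the proof of Theorem \ref{thm:main}.\qed

\medskip
We end with two remarks on scope. Neither is used in the proof. In both, $d_I=d_C=1$, $\sigma=\sigma^c=1$, and $\sigma^0$, $b^c$, $\xi$, $\xi^c$ are zero, so that $S=(W,W^0)$.

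\begin{remark}\label{rem:frozen}
Suppose that admissibility required uniqueness in \eqref{eq:state} with the \emph{process} $\alpha$ held fixed. Then an optimal control could fail to exist, even under all the hypotheses of \cite{TW}. Take $A=[-1,1]$, $b=(\tanh x-a)^{1/3}$, $f=b^2$ and $g=0$. Consider the control equal on $[kT/n,(k+1)T/n)$ to $\tanh X^\alpha_{kT/n}$ rounded to a multiple of $1/n$. It has this uniqueness property, by \ref{F:sde} on each interval, and its cost tends to zero as $n\to\infty$. A minimizer would therefore have zero cost, which forces $X^\alpha=W$ and $\alpha=\tanh W$. For that process $\alpha$, however, $W+\Delta$ solves \eqref{eq:state} whenever
\[
\dot\Delta_t=\big(\tanh(W_t+\Delta_t)-\tanh W_t\big)^{1/3},\qquad\Delta_0=0.
\]
As in Peano's example, the solutions started from $\delta>0$ decrease, as $\delta\downarrow0$, to a nonzero solution, and this solution is adapted.
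\end{remark}

\begin{remark}
Lemma \ref{lem:cond} relies on conditioning on the present value of $X^c$. Fix $0<s<t$ and let $\theta^n_r\ce K\sin(nW^0_s)\mathbf 1_{\{r>s\}}$. Under $\cE(\theta^n)\cdot\P$, the law of $X_t$ given $(X^c_s,X^c_t)$, or given $\F^0_t$, is Gaussian with mean $K(t-s)\sin(nW^0_s)$ and variance $t$. No subsequence of these laws converges in probability. We therefore make no claim about conditioning on the whole path of $X^c$, or on its values at several dates, a variant considered in \cite{TW} after the main theorem.
\end{remark}

\end{document}
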